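\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal K}
\newcommand{\Pp}{\mathcal P}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\Rr}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}
\begin{center}
{\LARGE\bf The distribution of the maximum}\\[1ex]
{\LARGE\bf of an autoregressive process: convergence}\\[1ex]
{\LARGE\bf and divergence of the eigenvalue series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Withers and Nadarajah proposed to write the distribution
function of $M_n$, the maximum of $n$ observations from an autoregression, as
\[
P(M_n\le x)=\sum_j\beta_j\lambda_j^n ,
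\]
a sum over the eigenvalues of a non-symmetric kernel. We study when this is
valid, for stable autoregressions with coefficients $r_1,\dots,r_p$ whose
innovations have a density and moments of all orders.

If the series for the joint law of $M_n$ and the two end states of the
stationary process converges uniformly in $x$, then the innovations are normal.
For normal innovations with $p=2$ and $r_2>0$ it does converge uniformly, to the
right sum, and the eigenvalues are real. For normal innovations with $p=2$ and
$r_2<0$, or with $p\ge3$, there is an open dense set of coefficients for which
$P(M_n\le x)$ contains a term $n\lambda^n$ at some level $x$.

Finally, fix positive coefficients, a level and an initial state. For a Baire
generic Schwartz density, the series for $P(M_n\le x)$ diverges for every $n$,
although a subsequence of its partial sums converges to the right value.

\medskip\noindent
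{\bf Keywords:}~~Autoregressive process; Characterization of normality;
Fredholm kernel; Jordan form; Maximum.

\section{Introduction and summary}

The maximum of a linear process has been studied from two sides. Extreme value
theory lets the level grow with the sample size, see Davis and Resnick (1985)
and Rootz\'en (1986). The theory of persistence keeps the level fixed and
identifies the rate of decay with the largest eigenvalue of an operator, see
Hinrichs {\it et al.} (2020), Aurzada {\it et al.} (2021) and Vysotsky and
Wachtel (2023).

Withers and Nadarajah (2010) sought an exact formula using all the eigenvalues.
For a process of order 2 they obtained $P(M_n\le x)$ as a weighted sum of
powers, by assuming that a non-symmetric kernel has diagonal Jordan form and
equating the kernel to its eigenfunction series. They expected this to be the
usual situation, and the series to remain available when $x$ grows with $n$.

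For order 1 and normal innovations the kernel can be made symmetric, see
Majumdar {\it et al.} (2001), Aurzada and Kettner (2019) and Hinrichs
{\it et al.} (2020). Some other first order cases have explicit generating
functions, see Larralde (2004) and Alsmeyer {\it et al.} (2023). For higher
orders we know of no earlier proof or disproof of convergence. This paper shows
that the formula is correct for an important class of second order processes,
and that this class is exceptional.

Let $\{e_i\}$ be independent with distribution function $F$, and let
\[
X_i=e_i+r_1X_{i-1}+\cdots+r_pX_{i-p},\qquad M_n=\max_{1\le i\le n}X_i,
\]
with $M_0=-\infty$. We assume throughout that
\begin{itemize}
\item $F$ has a density $f$ and moments of all orders;
\item $r_p\ne0$, and the roots $\alpha_1,\dots,\alpha_p$ of
$z^p-r_1z^{p-1}-\cdots-r_p$ satisfy $\rho=\max|\alpha_j|<1$.
\end{itemize}
Set $Y_i=(X_i,\dots,X_{i-p+1})'$. The process is stationary unless an initial
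state is specified. For Borel sets $B_0,B_1\subset\R^p$ put
\begin{equation}
u_n=P(Y_0\in B_0,\ M_n\le x,\ Y_n\in B_1). \label{un}
\end{equation}
The set $B_0$ selects an initial law. Orthants $B_1$ give the joint distribution
functions that Withers and Nadarajah expand.

In Section 2, we show that $u_n$ always has a unique asymptotic expansion
\begin{equation}
u_n\sim\sum_j\beta_j(n)\lambda_j^n,\qquad n\to\infty. \label{series}
\end{equation}
Here the $\lambda_j=\lambda_j(x)$ are the distinct nonzero eigenvalues in order
of decreasing modulus, and the weights $\beta_j$ are polynomials. Call the
expansion {\it uniformly exact} if there is an $n_0$ such that, for all $B_0$ and
$B_1$, the weights do not depend on $n$ and the series converges to $u_n$
uniformly in $x$ for each $n\ge n_0$.

In Section 3, we take $F$ normal. For $p=2$ and $r_2>0$ the expansion is
uniformly exact, with real eigenvalues and an explicit bound on the remainder.
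For $p=2$ and $r_2<0$, or for $p\ge3$, there is an open dense set of
coefficients for which a weight in $P(M_n\le x)$ depends on $n$ at some level.

In Section 4, we prove that uniform convergence of (\ref{series}), for a single
$n$ and all $B_0,B_1$, forces $F$ to be normal. So for $p\ge2$, outside a nowhere
dense set of coefficients,
\[
\mbox{the expansion is uniformly exact}\iff
F\mbox{ is normal},\ p=2\mbox{ and }r_2>0 .
\]

In Section 5, we fix the level, the initial state and positive coefficients.
For a generic density in the Schwartz space, the series for $P(M_n\le x)$ itself
diverges for every $n$, but becomes exact when its terms are suitably grouped.

Some questions are left open. We do not decide convergence at a single finite
level for a given non-normal law. For normal $F$ with $p=2$, $r_2<0$ or with
$p\ge3$, we do not decide convergence when polynomial weights are admitted, or
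uniform exactness on the nowhere dense exceptional set.

The result of Section 4 resembles the theorem of Weiss (1975) that a time
reversible autoregression is normal, but no symmetry is assumed here. For other
non-symmetric eigenfunction series see Davies and Kuijlaars (2004) and Patie and
Savov (2021). The closest work is Sarkar (2025), who studies the existence of
spectral expansions for L\'evy driven Ornstein--Uhlenbeck semigroups. That is a
continuous time relative of our case $x=\infty$.

Below, $C$ and $c$ are positive constants that may change from line to line. We
write $h\otimes l$ for the operator $g\mapsto l(g)h$. For Riesz projections and
their continuity under perturbation we refer to Kato (1976, Chapters III and
IV).

\section{Expansions in terms of eigenvalues}

Write $Y_i=AY_{i-1}+e_ib$, where $A$ is the companion matrix and
$b=(1,0,\dots,0)'$. Let $\pi$ be the stationary law of $Y_i$. Let $\chi$ be the
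indicator of $\{y:y_1\le x\}$, and let $\bar\chi=1-\chi$. Indicators also denote
multiplication operators. Set
\[
\Pp h(y)=E\,h(Ay+e_1b),\qquad \K=\Pp\chi ,
\]
so that $u_n=\pi(1_{B_0}\K^n1_{B_1})$. We allow $x=\infty$, when $\K=\Pp$.

Choose a norm $|\cdot|$ on $\R^p$ in which $A$ is a strict contraction. Then
$|Ay+eb|\le\max(\theta|y|,C|e|)$ for some $\theta<1$. Let $\omega(t)=\sum c_qt^q$
be entire, with all $c_q>0$ and $E\,\omega(s|e_1|)<\infty$ for all $s>0$. One
choice is $1/c_q=q!(1+E|e_1|^q)$. If $F$ is normal or has bounded support we
take $\omega(t)=e^t$. Put $W(y)=\omega(|y|)$. Let $\B$ be the Banach space of
complex Borel functions with $\|h\|=\sup|h|/W<\infty$. It contains the
polynomials. We have
\begin{equation}
W(Ay+eb)\le\omega(\theta|y|)+\omega(C|e|), \label{drift}
\end{equation}
and $\omega(\theta t)/\omega(t)\to0$ as $t\to\infty$. So $\Pp W/W\to0$ at infinity
and $\Pp W\le W/2+C$. Hence $\pi(W)<\infty$ and the powers of $\K$ are bounded.
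Using dominated convergence for bounded $y$, we also get
\begin{equation}
\|\Pp1_{\{|y|>L\}}\|\to0\quad\mbox{as }L\to\infty. \label{tail}
\end{equation}
In particular $\|\Pp-\K\|=\|\Pp\bar\chi\|\to0$ as $x\to\infty$.

\begin{theorem}\label{compact}
The operator $\K^p$ is compact. So the nonzero spectrum of $\K$ consists of
isolated eigenvalues $\lambda$, $|\lambda|\le1$, with Riesz projections
$\Pi_\lambda$ of finite rank, and for every $t>0$
\begin{equation}
\K^n=\sum_{|\lambda|\ge t}\K^n\Pi_\lambda+O(t^n). \label{asy}
\end{equation}
If $h_k\to h$ pointwise and $\sup\|h_k\|<\infty$, then
$\Pi_\lambda h_k\to\Pi_\lambda h$.
\end{theorem}

\pf The vector $Y_p-A^pY_0$ is an invertible linear function of
$(e_1,\dots,e_p)$, so it has a density $g$, and
\[
\K^ph(y)=\int_{(-\infty,x]^p}g(z-A^py)h(z)\,dz .
\]
Restrict the integral to $|z|\le L$. By continuity of translation in $L_1$, the
unit ball is then mapped to a uniformly bounded equicontinuous family. This is
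relatively compact in $\B$, since $W\to\infty$. By (\ref{tail}), $\K^p$ is compact.

For the last statement, $\K^ph_k\to\K^ph$ pointwise, hence in norm by
compactness, and $\K^p$ is invertible on the range of $\Pi_\lambda$. $\Box$

\medskip
The {\it term} of $\lambda$ in (\ref{series}) is
\[
T_\lambda(n)=\pi(1_{B_0}\K^n\Pi_\lambda1_{B_1}),
\]
a polynomial in $n$ times $\lambda^n$. A finite sum of such expressions with all
$|\lambda|>t$ is $O(t^n)$ only if it vanishes. So the terms are determined by the
sequence $u_n$. Likewise, for bounded $h$ the function $\Pi_\lambda h$ is
determined by the sequence $\K^nh$, and these functions span the range of
$\Pi_\lambda$. So the eigenvalues, their multiplicities and their terms do not
depend on the choice of $W$.

We next describe the case $x=\infty$, where the eigenfunctions are the familiar
polynomials of Appell type. Let $\varphi$ be the characteristic function of
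$\pi$. For bounded $\psi$ set $\varphi_\psi(\zeta)=E\,\psi(Y_0)e^{i\zeta'Y_0}$. Let
$g_\psi$ be the formal Taylor series of $\varphi_\psi/\varphi$ at $0$.

The substitution $\zeta\mapsto A'\zeta$ acts on homogeneous polynomials of degree
$d$, and its eigenvalues there are the monomials of degree $d$ in
$\alpha_1,\dots,\alpha_p$. Let $g_{\psi,\lambda}$ be the component of $g_\psi$ in
the generalized eigenspace of $\lambda$. It is a polynomial, and the degrees $d$
occurring in it satisfy
\begin{equation}
cD_\lambda\le d\le D_\lambda,\qquad D_\lambda=\log|\lambda|/\log\rho, \label{deg}
\end{equation}
because $\min|\alpha_j|^d\le|\lambda|\le\rho^d$.

\begin{theorem}\label{free}
The algebraic multiplicity of $\lambda\ne0$ for $\Pp$ is the number of monomials
in $\alpha_1,\dots,\alpha_p$ that equal $\lambda$. So it is at most
$(1+D_\lambda)^p$. For $h_\xi(y)=e^{i\xi'y}$, $\xi\in\R^p$, and $n\ge0$,
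\begin{equation}
\pi(\psi\,\Pp^n\Pi_\lambda h_\xi)=\varphi(\xi)\,g_{\psi,\lambda}((A')^n\xi).
\label{freeterm}
\end{equation}
\end{theorem}

\pf Put $\zeta=(A')^n\xi$. For large $n$ we have $\varphi(\zeta)\ne0$, and
stationarity gives
\[
\Pp^nh_\xi(y)=\varphi(\xi)\,e^{i\zeta'y}/\varphi(\zeta).
\]
Expand by Taylor's formula in $\zeta$ to arbitrary order and compare with
(\ref{asy}). We find that $\Pp^n\Pi_\lambda h_\xi(y)$ is $\varphi(\xi)$ times the
$\lambda$-component of the Taylor series of $e^{i\zeta'y}/\varphi(\zeta)$. This
holds for all $n\ge0$, as both sides are polynomials in $n$ times $\lambda^n$.
Integrating gives (\ref{freeterm}).

In particular, $\Pi_\lambda h_\xi$ is a polynomial in $y$ of degree at most
$D_\lambda$. By the monotone class theorem and the last part of Theorem
\ref{compact}, so is $\Pi_\lambda h$ for every $h\in\B$. On polynomials $\Pp$ acts
as the substitution $y\mapsto Ay$ plus terms of lower degree. This gives the
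multiplicities. $\Box$

\section{The case of $F$ normal}

A change of location and scale only relabels the levels, so we take $EX_0=0$
and $EX_0^2=1$. Let $\sigma^2=Ee_1^2$. When the roots are distinct, the
covariances are
\begin{equation}
EX_0X_n=\sum_jw_j\alpha_j^{|n|},\qquad
w_j=\frac{\sigma^2}{\prod_{k\ne j}(1-\alpha_k/\alpha_j)\prod_k(1-\alpha_j\alpha_k)}.
\label{w}
\end{equation}
The results of this section depend on whether all the $w_j$ are positive.

\subsection{An exact solution}

Let $p=2$, and let $\gamma_1\ge\gamma_2\ge\cdots$ list the numbers
$|\alpha_1^j\alpha_2^k|$, $j,k\ge0$. So $\gamma_1=1$ and $\gamma_2=\rho$. Counting
lattice points gives
$\log\gamma_J\sim-(2J\log|\alpha_1|\log|\alpha_2|)^{1/2}$.

\begin{theorem}\label{exact}
Suppose that $F$ is normal, $p=2$ and $r_2>0$. Then at every level the nonzero
eigenvalues of $\K$ are real, have no Jordan blocks of size greater than one, and
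satisfy $|\lambda_j|\le\gamma_j$. The series (\ref{series}) converges absolutely
to $u_n$ for $n\ge2$, and its remainder after $J$ terms is at most
$\gamma_{J+1}^{n-2}$ in modulus. So the expansion is uniformly exact.

Also, for $n\ge1$,
\begin{equation}
P(M_n\le x)=\sum_jc_j\lambda_j^{n-1},\qquad c_j\ge0,\quad
\sum_jc_j=P(X_1\le x), \label{pos}
\end{equation}
with remainder after $J$ terms at most $\gamma_{J+1}^{n-1}$. For a fixed initial
state the series for $P(M_n\le x)$, $n\ge1$, is again absolutely convergent and
exact.
\end{theorem}

\pf Since $\alpha_1\alpha_2=-r_2<0$, the roots are real with opposite signs, and
$w_1,w_2>0$ by (\ref{w}). So we may write $X_i=U_i+V_i$, where $U$ and $V$ are
independent stationary normal autoregressions of order 1 with coefficients
$\alpha_1,\alpha_2$ and variances $w_1,w_2$. Decompositions of this kind go back
at least to Granger and Morris (1976).

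The chain $Z_i=(U_i,V_i)$ is reversible. By Mehler's formula its transition
operator $\mathcal Q$ is self-adjoint on $L_2$ of the stationary law, with a basis
of eigenfunctions and eigenvalues $\alpha_1^j\alpha_2^k$. Let $\mathcal S$ be the
compression of $\mathcal Q$ to the functions on the half plane $u+v\le x$. It is
compact and self-adjoint, and its $j$th singular value is at most $\gamma_j$. It
is injective, because $\mathcal Q$ is injective and $\mathcal Qh$ is always real
analytic.

By the Markov property, for $n\ge2$,
\[
u_n=\langle a_0,\mathcal S^{n-2}a_1\rangle ,
\]
where $a_0(z)=P(Y_0\in B_0\mid Z_1=z)$ and
$a_1(z)=P(X_2\le x,Y_2\in B_1\mid Z_1=z)$. Both have norm at most 1. The spectral
theorem writes $u_n$ as an absolutely convergent sum of pure powers of the
eigenvalues of $\mathcal S$. By uniqueness this sum is (\ref{series}).

So $\pi(1_{B_0}\mathcal N1_{B_1})=0$ for all $B_0,B_1$ when
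$\mathcal N=(\K-\lambda)\Pi_\lambda$. The same holds for $\mathcal N=\Pi_\lambda$ if
$\lambda$ is not an eigenvalue of $\mathcal S$. In either case $\mathcal N1_{B_1}=0$
almost everywhere, so $\K^2\mathcal N1_{B_1}=0$ everywhere, and $\mathcal N=0$ by
Theorem \ref{compact}. This proves the statements on the eigenvalues. The
remainder bound follows from the Cauchy--Schwarz inequality.

For (\ref{pos}), use $P(M_n\le x)=\langle1,\mathcal S^{n-1}1\rangle$. For a fixed
initial state $y$, replace the first $1$ by the density of $Z_1$ given $Y_0=y$,
relative to the stationary law. This density is square integrable, since the
conditional law is a nondegenerate normal law whose covariance is at most the
stationary one. $\Box$

\medskip
Taking $J=1$ gives $\sup_x|P(M_n\le x)-c_1\lambda_1^{n-1}|\le\rho^{n-1}$. So in
this case one eigenvalue suffices even when $x=x_n$ is in the range of extreme
value theory.

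\subsection{Failure of the diagonal Jordan form}

Let $\mathcal A_p$ be the set of admissible $r=(r_1,\dots,r_p)'$ if $p\ge3$, and
the set of those with $r_2<0$ if $p=2$. The next proof makes two eigenvalues
collide, much as in Krein's theory of multipliers of opposite kind, see
Yakubovich and Starzhinskii (1975).

\begin{theorem}\label{jordan}
Suppose that $F$ is normal and $p\ge2$. For each $r$ in an open dense subset of
$\mathcal A_p$ there are a level $x$ and a real eigenvalue $\lambda$ whose term in
the expansion of $P(M_n\le x)$ is $(\beta+\beta'n)\lambda^n$ with $\beta'\ne0$.
\end{theorem}

\pf

\step{Step 1: resonances.}
Call $r^*$ resonant if its roots are distinct and can be numbered so that, for
some $m_1,m_2\ge1$, the number $\mu=\alpha_1^{m_1}=\alpha_2^{m_2}$ is real, no other
monomial equals $\mu$, and one of the following holds:
\begin{itemize}
\item[(R)] $\alpha_1,\alpha_2$ are real, $m_1>m_2$ and $w_1^{m_1}>0>w_2^{m_2}$;
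\item[(C)] $\alpha_2=\bar\alpha_1$, $m_1=m_2$ and ${\rm Re}\,w_1^{m_1}\ne0$.
\end{itemize}
Resonant points are dense in $\mathcal A_p$. To see this, start from distinct
roots.

If all are real, two have the same sign. Let $\alpha_1,\alpha_2$ be the largest and
second largest in modulus with that sign. Then $w_1>0>w_2$ by (\ref{w}). Move
$\alpha_2$ slightly so that $\log|\alpha_2|/\log|\alpha_1|=m_1/m_2$ with $m_1,m_2$
odd and coprime.

Otherwise take a conjugate pair and move its argument to $\pi k/m_1$, with
$k,m_1$ coprime. Then ${\rm Re}(w_1/\sigma^2)^{m_1}$ is a rational function of
$|\alpha_1|$. It is not identically zero, since $(1-|\alpha_1|^2)w_1/\sigma^2$ has a
positive limit as $|\alpha_1|\to1$. So a small change of $|\alpha_1|$ makes it
nonzero.

In both cases exactly two monomials in $\alpha_1,\alpha_2$ equal $\mu$. Multiplying
the other roots by a common factor near 1, outside a countable set, removes all
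further coincidences.

It now suffices to find, in any neighbourhood of a resonant $r^*$, a nonempty
open set of coefficients with the stated property. In the rest of the proof
$o(1)$ and $\sim$ refer to the joint limit $r\to r^*$, $x\to\infty$.

\step{Step 2: reduction to a matrix.}
Let $\xi_j$ be the linear functions with $\Pp\xi_j=\alpha_j\xi_j$ and
$\sum_j\xi_j(y)=y_1$. Let $\eta_j$ be the linear functions with
$\pi(\eta_j\xi_k)=\delta_{jk}$. Then
\begin{equation}
EX_0\xi_j(Y_0)=w_j,\qquad EX_0\eta_j(Y_0)=1 . \label{cov}
\end{equation}
Using Wick powers (Janson, 1997, Chapters 3 and 4), set for $j=1,2$
\[
h_j=\;:\!\xi_j^{m_j}\!:\,,\qquad l_j(h)=\pi(:\!\eta_j^{m_j}\!:h)/m_j!,\qquad
\mu_j=\alpha_j^{m_j}.
\]
Then $\Pp h_j=\mu_jh_j$, $l_j\Pp=\mu_jl_j$ and $l_j(h_k)=\delta_{jk}$. Also put
$h_0=1$, $l_0=\pi$, $m_0=0$ and $w_0=1$.

Let $\Sigma$ be the covariance matrix of $Y_0$ at $r^*$. Since
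$A\Sigma A'\le\Sigma$, the norm $(y'\Sigma^{-1}y)^{1/2}$ is not expanded by $A$. At
$r^*$ the vector $EX_0Y_0$ has length 1 in this norm, and $y\mapsto r'y$ has norm
$(1-\sigma^2)^{1/2}<1$. Add a small multiple of a norm that $A$ strictly
contracts, and use the sum as $|\cdot|$, with $W(y)=e^{|y|}$. There are then
$1<\kappa_1<\kappa_2$ such that, with room to spare for all $r$ near $r^*$,
\begin{equation}
|EX_0Y_0|<\kappa_1,\qquad \sup_{|y|=1}|r'y|<1/\kappa_2 . \label{kappa}
\end{equation}
The limit (\ref{tail}) is uniform near $r^*$. The normal law of $X_1$ given
$Y_0=y$ is continuous in $(r,y)$ in total variation. So $\Pp$ and $\K$ are norm
continuous in $(r,x)$.

By Theorem \ref{free}, near a fixed small closed disc centred at $\mu$,
\[
(\lambda-\Pp)^{-1}=\mathcal H(\lambda)+\sum_{j=1}^2\frac{h_j\otimes l_j}{\lambda-\mu_j},
\]
with $\mathcal H$ analytic and uniformly bounded. For large $x$ define
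\[
\D=(I+\mathcal H\Pp\bar\chi)^{-1},\qquad V_{jk}(\lambda)=l_j(\bar\chi\D h_k),
\qquad 0\le j,k\le2 .
\]
Let $N(\lambda)$ be the matrix with entries
$N_{jk}=(\lambda/\mu_j-1)\delta_{jk}+V_{jk}$, $j,k=1,2$.

Put $\mathcal G=\{I+(\lambda-\Pp)^{-1}\Pp\bar\chi\}^{-1}$, so that
$(\lambda-\K)^{-1}=\mathcal G(\lambda-\Pp)^{-1}$. From $\Pp1=1$ and $\pi\Pp=\pi$,
\begin{equation}
\pi\{(\lambda-\K)^{-1}1\}=\frac1{\lambda-1}-\frac{\pi(\bar\chi\mathcal G1)}{(\lambda-1)^2}.
\label{res}
\end{equation}
The formula for inverting a perturbation of rank two gives
$\pi(\bar\chi\mathcal G1)=V_{00}-S/\det N$, where
\[
S=V_{01}N_{22}V_{10}+V_{02}N_{11}V_{20}-V_{01}V_{12}V_{20}-V_{02}V_{21}V_{10}.
\]
We need a double pole of (\ref{res}). So we look for a double zero of $\det N$
at which $S\ne0$.

\step{Step 3: the size of the entries.}
Let $\epsilon=P(X_0>x)$. Regressing $Y_0$ on $X_0$, and using
$\bar\chi(y)\le e^{\kappa_2(y_1-x)}$, we get from (\ref{kappa})
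\[
|l_j(\bar\chi h)|\le C\epsilon e^{\kappa_1x}\|h\|,\qquad
\|\Pp\bar\chi h_k\|\le Ce^{-\kappa_2x}.
\]
Since $\D h_k-h_k=-\D\mathcal H\Pp\bar\chi h_k$, this shows that
$V_{jk}=l_j(\bar\chi h_k)+o(\epsilon)$. Given $X_0>x$, (\ref{cov}) shows that
$\xi_j(Y_0)/x-w_j$ and $\eta_j(Y_0)/x-1$ tend to 0 with all their moments. So,
uniformly near the disc,
\[
V_{jk}\sim\epsilon\,x^{m_j+m_k}w_k^{m_k}/m_j! .
\]
Put $v_j=\epsilon x^{2m_j}w_j^{m_j}/m_j!$ for $j=1,2$. Then $v_j\to0$ and
\begin{equation}
\begin{gathered}
V_{12}V_{21}\sim v_1v_2,\qquad V_{0j}V_{j0}\sim\epsilon v_j,\\
V_{01}V_{12}V_{20}\sim V_{02}V_{21}V_{10}\sim\epsilon v_1v_2 .
\end{gathered}\label{V}
\end{equation}
By Cauchy's estimate, the derivatives in $\lambda$ satisfy $N_{jj}'\sim1/\mu$ and
$(V_{12}V_{21})'=O(|v_1v_2|)$. In case (R) we have $v_2=o(v_1)$, and in case (C)
$v_2=\bar v_1$. So in both cases
\begin{equation}
|v_1+v_2|\ge c(|v_1|+|v_2|). \label{nocancel}
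\end{equation}

\step{Step 4: a double zero.}
By Rouch\'e's theorem, $\det N$ has exactly two zeros $\lambda_\pm$ in the disc,
and $N_{jj}$ has exactly one, $\tilde\mu_j$ say. Since $\det N$ is real on the real
axis, $d(r,x)=(\lambda_+-\lambda_-)^2$ is real and continuous. As $x\to\infty$ it
tends to $(\mu_1-\mu_2)^2$. When $\mu_1\ne\mu_2$ this limit is positive in case (R)
and negative in case (C).

The $\tilde\mu_j$ are real in case (R) and conjugate in case (C). Take a short
path through $r^*$ along which $\mu_1-\mu_2$, or respectively ${\rm Im}\,\mu_1$,
changes sign. For a large $x_0$, the intermediate value theorem gives an $r$ on
this path with $\tilde\mu_1=\tilde\mu_2\in\R$. Consider real $\lambda$ at this
$(r,x_0)$.

In case (R), $N_{11}N_{22}\ge0>V_{12}V_{21}$. So $\det N$ has no real zero, and
$d<0$. In case (C), $\det N=|N_{11}|^2-|V_{12}|^2$ is negative at $\tilde\mu_1$ and
positive at both ends of the diameter. So $d>0$.

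These signs persist on an open set of $r$, which we shrink so that
$\mu_1\ne\mu_2$ on it. For every $r$ in this set, $d(r,x)$ changes sign on
$(x_0,\infty)$. So at some level $\det N$ has a real double zero.

\step{Step 5: no cancellation.}
At a double zero,
\[
N_{11}N_{22}\sim v_1v_2,\qquad N_{11}'N_{22}+N_{11}N_{22}'=O(|v_1v_2|).
\]
Put $s=N_{11}$. As $v_1v_2\to0$, these give $N_{22}\sim-s$ and $s^2\sim-v_1v_2$.
By (\ref{V}),
\[
S/(\epsilon s)=v_2-v_1+2s+o(|v_1|+|v_2|).
\]
If $S=0$, squaring gives $(v_1+v_2)^2=o(|v_1|^2+|v_2|^2)$, contrary to
(\ref{nocancel}). So (\ref{res}) has a pole of order two. $\Box$

\medskip
For $p=2$ the reality of the spectrum fails for every negative $r_2$.

\begin{theorem}\label{nonreal}
Suppose that $F$ is normal, $p=2$ and $r_2<0$. Then $\K$ has a non-real
eigenvalue at every sufficiently low level.
\end{theorem}

\pf The canonical correlations of $Y_0$ and $Y_2$ are less than 1. So by
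Mehler's formula $\Pp^2$, and hence $\K^2$, is of trace class on $L_2(\pi)$. Each
nonzero eigenvalue of $\K$ on $L_2(\pi)$ occurs in the expansion of some $u_n$, so
it is an eigenvalue on $\B$. If all are real, then $t_n={\rm tr}\,\K^n$ satisfies
$t_4\le t_2^2$, since the trace is the sum of the eigenvalues (Simon, 2005,
Chapter 3).

Integrating the continuous kernels along the diagonal gives
\[
t_n=\int_{(-\infty,x]^n}\prod_{i=1}^nf(z_i-r_1z_{i-1}-r_2z_{i-2})\,dz,
\qquad n=2,4,
\]
with indices modulo $n$. Let $(z_1,z_2)$ and $(z_3,z_4)$ be independent, each with
density proportional to the integrand of $t_2$. Put $\delta_1=z_1-z_3$ and
$\delta_2=z_2-z_4$. Comparing exponents,
\[
t_4/t_2^2=E\exp\left[-\sigma^{-2}\{r_2(\delta_1^2+\delta_2^2)
+r_1(1-r_2)\delta_1\delta_2\}\right].
\]
As $x\to-\infty$, the variables $(1-r_1-r_2)^2|x|(x-z_i)$ converge with all
moments to independent standard exponentials, by dominated convergence. So
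$E\delta_1\delta_2=o(E\delta_1^2)$, and the exponent has positive mean. Jensen's
inequality gives $t_4>t_2^2$. $\Box$

\section{The case of $F$ not normal}

The next theorem allows any order, any roots and polynomial weights. It makes
no assumption on the value of the sum.

\begin{theorem}\label{rigid}
Suppose that there are an $n\ge0$ and levels $x_k\to\infty$ such that, for each
pair $B_0,B_1$, the series (\ref{series}) converges uniformly in $x\in\{x_k\}$.
Then $F$ is normal. The choice $x_k\equiv\infty$ is allowed.
\end{theorem}

\pf

\step{Step 1: removing the level.}
Fix $B_0,B_1$. By uniform convergence there is a $J$ such that, at each $x_k$, all
but at most $J$ terms have modulus at most 1. Let $\lambda$ be a nonzero
eigenvalue of $\Pp$. Since $\|\Pp-\K\|\to0$, its term is the limit of a sum of at
most $(1+D_\lambda)^p$ terms at level $x_k$. Different $\lambda$ use different
terms. So, with $\Pi_\lambda$ now belonging to $\Pp$,
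\[
|\pi(1_{B_0}\Pp^n\Pi_\lambda1_{B_1})|\le(1+D_\lambda)^p
\]
for all but at most $J$ values of $\lambda$.

Nikodym's theorem says that a family of complex measures which is bounded on
each Borel set is bounded in total variation (Dunford and Schwartz, 1958,
IV.9.8). Divide by $(1+D_\lambda)^p$ and apply it first in $B_1$, then in $B_0$.
By (\ref{freeterm}) we obtain
\begin{equation}
|\varphi(\xi)|\,|g_{\psi,\lambda}((A')^n\xi)|\le C(1+D_\lambda)^p \label{key}
\end{equation}
for all $\lambda$, all $\xi\in\R^p$ and all $\psi$ with $|\psi|\le1$.

\step{Step 2: convergence of $g_\psi$.}
For the rest of the proof $|\cdot|$ is the Euclidean norm. Let $m(R)$ be the
largest $m$ such that $|\varphi|\ge m$ on at least half of the cube $[-R,R]^p$.

A polynomial of degree $D$ that is bounded by 1 on half of this cube is bounded
by $(8p)^D$ on all of it (Brudnyi and Ganzburg, 1973). By Bernstein's growth
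inequality in each variable, it is bounded by $C^D$ on the complex polydisc of
radius $R$. So its homogeneous part of degree $d$ is at most $C^D(|\zeta|/R)^d$.

Apply this to (\ref{key}), and recall that $A$ is invertible. At most $(1+d)^p$
values of $\lambda$ contribute to degree $d$, and they have $D_\lambda\le Cd$ by
(\ref{deg}). So the part of $g_\psi$ of degree $d$ is at most
$C(C|\zeta|/R)^d/m(R)$. Hence there are $\delta$ and $C$, independent of $R$ and
$\psi$, such that whenever $m(R)>0$ the series $g_\psi$ converges and
\begin{equation}
|g_\psi(\zeta)|\le C/m(R)\quad\mbox{for }\zeta\in\mathbb C^p,\ |\zeta|\le\delta R .
\label{gbound}
\end{equation}

\step{Step 3: no zeros and no poles.}
Let $\psi_0$ be the indicator of a ball with positive $\pi$-measure. Then
$\varphi_{\psi_0}$ is entire of exponential type, and
$\varphi_{\psi_0}(0)=g_{\psi_0}(0)>0$. As $m(R)>0$ for small $R$, the Taylor series
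of $\varphi=\varphi_{\psi_0}/g_{\psi_0}$ converges near 0. So $\pi$ has an
exponential moment, and $\varphi$ is real analytic on $\R^p$. Its zero set is then
null, so $m(R)>0$ for all $R$. By (\ref{gbound}) every $g_\psi$ is entire.

Fix a real unit vector $v$ and put $\phi(t)=\varphi(tv)$. It extends to the
meromorphic function $\varphi_{\psi_0}(tv)/g_{\psi_0}(tv)$ on $\mathbb C$. Taking
$\psi(y)=e^{iav'y}$ shows that
\[
\phi(t+a)/\phi(t)\quad\mbox{is entire for every real }a .
\]
A zero of $\phi$ at $t_0$ would force a zero at every $t_0+a$. A pole at $t_0$
would force a pole at every $t_0-a$. Both are impossible, so $\phi$ is entire and
has no zeros. In particular $\phi(t)=Ee^{itv'Y_0}$ for all complex $t$ (Lukacs,
1970, Section 7.1), and
\[
H(s)=\log\max_{|u|\le s}Ee^{u'Y_0}
\]
is finite for all $s>0$.

\step{Step 4: finite order.}
On the strip $|{\rm Im}\,t|<s$ the function $H(s)-\log|\phi(t)|$ is harmonic and
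nonnegative, and it equals $H(s)$ at $t=0$. Put $R=4s/\delta$. By Harnack's
inequality this function is at most $CH(s)$ for real $|t|\le p^{1/2}R$. By scaling,
$C$ does not depend on $s$ or $v$. So $\log(1/m(R))\le CH(s)$, and (\ref{gbound})
gives
\[
\log|g_{\psi_0}(tv)|\le C+CH(s),\qquad |t|\le4s .
\]
By Jensen's formula, the mean of $\log^+|1/g_{\psi_0}(tv)|$ over $|t|=4s$ obeys a
bound of the same form. So the mean of $\log^+|\phi|$ over this circle is at most
$C\{1+s+H(s)\}$. By Poisson's formula, $\log|\phi|$ is at most three times this
mean on $|t|\le2s$. Taking $t$ imaginary and maximizing over $v$,
\[
H(2s)\le C\{1+s+H(s)\}.
\]
So $H$ has polynomial growth. Thus $\phi$ has finite order and no zeros, and is
the exponential of a polynomial.

By Marcinkiewicz's theorem, such a characteristic function has a polynomial of
degree at most 2 (Lukacs, 1970, Section 7.3). As $v$ was arbitrary, $\pi$ is
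normal. Since $Ee^{ite_1}=\varphi(tb)/\varphi(tA'b)$, so is $F$. $\Box$

\medskip
Combining this with Section 3 gives

\begin{corollary}
For each $p\ge2$ there is a nowhere dense set of coefficients, not depending on
$F$, outside which the expansion is uniformly exact if and only if $F$ is normal,
$p=2$ and $r_2>0$.

For $p=2$, with no exceptional set, the expansion is uniformly exact and has real
eigenvalues at every level if and only if $F$ is normal and $r_2>0$.
\end{corollary}

\section{The case of a fixed level}

Theorem \ref{rigid} uses the joint law (\ref{un}) and arbitrarily high levels.
Here we consider only the distribution of $M_n$, at one finite level. Fix $x$ and
an initial state $Y_0=y_0$. Now $u_n=\K^n1(y_0)=P(M_n\le x)$, and the terms are
$T_\lambda(n)=\K^n\Pi_\lambda1(y_0)$.

Let $\mathcal F$ be the set of probability densities in the Schwartz space. It is
closed in that space, so Baire's theorem applies to it.

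\begin{theorem}\label{generic}
Suppose that $r_1,\dots,r_p>0$. For all $f$ in a dense $G_\delta$ subset of
$\mathcal F$, the following both hold.
\begin{itemize}
\item[(a)] For every $n\ge0$ the terms $T_\lambda(n)$ are unbounded, even along the
algebraically simple eigenvalues. So the series for $P(M_n\le x)$ diverges, in any
order.
\item[(b)] There are $t_k\to0$ such that
$\sum_{|\lambda|>t_k}T_\lambda(n)\to P(M_n\le x)$, uniformly in $n\ge0$.
\end{itemize}
\end{theorem}

\pf We perturb $f$ by rare, very large negative innovations. After one of these
the process stays below $x$ for a long and almost fixed time, and forgets where
it was. This acts as a perturbation of rank one, which we can tune.

\step{Step 1: the open sets.}
Put $\Rr(z)=(I-z\K)^{-1}$ and $U(z)=\Rr(z)1(y_0)$, the meromorphic continuation of
$\sum u_nz^n$. Let $O_k$ be the set of $f$ having a simple eigenvalue with
$|T_\lambda(k)|>k$. Let $O_k'$ be the set of $f$ for which, on some circle
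$|z|=R>k$, $\Rr$ has no pole and $|U|<1/k$.

Since $|\lambda|\le1$, (a) holds on $\bigcap O_k$. On $O_k'$ the residue theorem
gives $|u_n-\sum_{|\lambda|>1/R}T_\lambda(n)|\le1/k$ for all $n$. So (b) holds on
$\bigcap O_k'$.

If $f_m\to f$ in $\mathcal F$, define $\omega$ using the suprema over $m$ of the
moments. By (\ref{drift}) the corresponding operators converge in norm. So $O_k$
and $O_k'$ are open, and it remains to show that they are dense.

We need only approximate a smooth $f$ with compact support that has some mass
above $x(1-\sum r_j)$. For such an $f$ every path is bounded, and a long enough
run of high innovations takes it above $x$. So $\K^nh\to0$ pointwise for each
$h\in\B$, and the spectral radius of $\K$ is less than 1.

\step{Step 2: the perturbation.}
By the Perron--Frobenius theorem, $\rho$ is a simple and strictly dominant
eigenvalue of $A$. So $\|A^k\|\le C\rho^k$ and $\rho^{-k}A^kb=v+O(\theta_0^k)$, where
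$\theta_0<1$ and $v$ is a positive eigenvector. The first coordinate of $A^kb$ is
at least $c\rho^k$ for all $k\ge0$.

Let $f_N(t)=f(t+\rho^{-N})$, with operator $\K_N$. For small
$\epsilon_0,\epsilon_1\ge0$ put
\[
\tilde f=\frac{f+\epsilon_0f_N+\epsilon_1f_{N+1}}{1+\epsilon_0+\epsilon_1},\qquad
\mathcal L=\K+\epsilon_0\K_N+\epsilon_1\K_{N+1}.
\]
The operator of $\tilde f$ is $\mathcal L/(1+\epsilon_0+\epsilon_1)$. We shall have
\begin{equation}
\epsilon_0+\epsilon_1=O(NR^{-N}) \label{eps}
\end{equation}
for a fixed $R$ that may be taken as large as we like. A Schwartz seminorm of
$f_N$ grows at most like a power of $\rho^{-N}$. So $\tilde f$ lies in a given
neighbourhood of $f$ if first $R$ and then $N$ is large.

Let $\Omega=\{|y|\le C_0\rho^{-N}\}$. For a large $C_0$ independent of $N$, paths
driven by $f$, $f_N$ and $f_{N+1}$ never leave $\Omega$, and enter it within a time
depending only on $N$ and the starting point. So a generalized eigenfunction
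with $\lambda\ne0$ that vanishes on $\Omega$ vanishes everywhere. We may therefore
compute eigenvalues, multiplicities and terms on the bounded functions on
$\Omega$. We give these the norm $\sup|h(y)|/(1+|y|)$, and extend them by zero
when necessary.

\step{Step 3: the limit of rank one.}
Let $\{Y_j,\ j\in\mathbb Z\}$ be stationary with innovation density $f$. Then
$Z_j=Y_j-\rho^jv$ satisfies the same recursion. Let $S_j$ be the event that the
first coordinate of $Z_i$ is at most $x$ for all $i\le j$. Define
\begin{equation}
\ell_z(h)=\sum_{j<0}z^jE[h(Z_j);S_j]+E[\Rr(z)h(Z_0);S_0]. \label{ell}
\end{equation}
We claim that on each compact subset of $\{|z|>1/\rho\}$ free of poles of $\Rr$,
for some $\vartheta<1$,
\begin{equation}
\|z^{-N-i}\K_{N+i}\Rr(z)-1\otimes\ell_z\|\le C\vartheta^N,\qquad i=0,1 .
\label{rankone}
\end{equation}

The two cases are alike, so take $i=0$ and $\|h\|\le1$. Use
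$\Rr=\sum_{k<N}z^k\K^k+z^N\K^N\Rr$. This shows that $z^{-N}\K_N\Rr(z)h(y)$ is
given by (\ref{ell}), with time starting at $-N$ and $Z_j$ replaced by
\[
Z_j'=Y_j+A^{N+1+j}(y-Y_{-N-1})-\rho^{-N}A^{N+j}b .
\]
For $j\le0$ and $y\in\Omega$, both $|Z_j|$ and $|Z_j'|$ are at most $C\rho^j$. Also
$\Rr(z)h$ is uniformly bounded on bounded sets. So both expressions are bounded,
and their $j$th summands are $O((\rho|z|)^j)$. In view of the weight $1+|y|$,
this settles the case $|y|>\rho^{-N/4}$.

Let $|y|\le\rho^{-N/4}$ and $j_0=-\lceil\eta N\rceil$. The summands with $j<j_0+p$
have an exponentially small sum. For large $N$ neither process exceeds $x$ up to
time $j_0+p$, because both first coordinates are at most $C-c\rho^j$. Moreover
\[
|Z_{j_0}'-Z_{j_0}|\le C\rho^{3N/4+j_0}+C\rho^{j_0}\theta_0^{N+j_0},
\]
which is exponentially small if $\eta>0$ is small. The $p$-step transition density
is a translate of a smooth function with compact support. So the laws of the two
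paths from time $j_0+p$ onward are exponentially close in total variation. This
proves (\ref{rankone}).

Let $G(z)=\ell_z(1)$, with $1$ the constant function on $\R^p$. It is meromorphic
in $|z|>1$. It is positive for real $z$ slightly above 1, so it is not identically
zero. Put $q(z)=z^{N+1}(\epsilon_0+\epsilon_1z)$. By (\ref{rankone}) and
(\ref{eps}), for $|z|\le R(1+1/N)$ in a compact set as above,
\[
I-z\mathcal L=\{I-q(z)\,1\otimes\ell_z-\mathcal E(z)\}(I-z\K),\qquad
\|\mathcal E(z)\|=O(N\vartheta^N).
\]
With $\D=(I-\mathcal E)^{-1}$ and $\Delta=1-q\,\ell_z(\D1)$ we get
\begin{equation}
(I-z\mathcal L)^{-1}=\Rr\left\{\D+\frac q\Delta\,(\D1)\otimes(\ell_z\D)\right\}.
\label{sm}
\end{equation}
So, as $N\to\infty$,
\begin{equation}
(I-z\mathcal L)^{-1}1(y_0)=\frac{U(z)+o(1)}{\Delta(z)},\qquad
\Delta(z)=1-q(z)\{G(z)+o(1)\}. \label{new}
\end{equation}

\step{Step 4: $O_k'$ is dense.}
Choose a large $R>k$ such that the circle $|z|=R$ contains no pole of $\Rr$ and no
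zero of $G$. Take $\epsilon_0=NR^{-N}$ and $\epsilon_1=0$. Then $|\Delta|\ge cN$ on
the circle, so the ratio in (\ref{new}) is $O(1/N)$ there. Hence
$\tilde f\in O_k'$ for large $N$, with radius $R(1+\epsilon_0)$.

\step{Step 5: $O_k$ is dense.}
Choose $z_0=-R$, with $R$ large, such that $z_0$ is not a pole of $\Rr$ and
$U(z_0)G(z_0)\ne0$. Take $N$ of the parity that makes $z_0^{N+1}G(z_0)>0$. Write
$z=z_0(1+w/N)$. For real $a$ near 1, define $\epsilon_0,\epsilon_1$ by the identity
\[
\epsilon_0+\epsilon_1z=\frac{a+N-Nz/z_0}{z_0^{N+1}G(z_0)}
=\frac{a-w}{z_0^{N+1}G(z_0)} .
\]
Both are positive, and they satisfy (\ref{eps}). By (\ref{new}),
\[
\Delta\to1-(a-w)e^w,
\]
uniformly for $|w|\le1$ and $a$ near 1. For $a=1$ the limit has a double zero at
$w=0$. For $a$ slightly larger it has two real zeros nearby, and for $a$ slightly
smaller two non-real ones.

Fix a small interval of $a$ around 1, and then a large $N$. By Rouch\'e's theorem
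$\Delta$ has exactly two zeros $w_1,w_2$ near 0. As $\Delta$ is real on the real
axis, $(w_1-w_2)^2$ is a real continuous function of $a$, and it changes sign. So
we can make $w_1-w_2$ nonzero and as small as we like.

The zero $w_1$ is then simple, and by (\ref{sm}) it gives a simple eigenvalue.
The derivative of $\Delta$ there is $O(|w_1-w_2|)$, while the numerator in
(\ref{new}) stays near $U(z_0)\ne0$. So the residue is as large as we like, and
the eigenvalue stays near $1/z_0$. Hence $\tilde f\in O_k$ for a suitable $a$.
$\Box$

\end{document}
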